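\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pairs}{\textsf{OptPairs}}
\newcommand{\rone}{\textsf{OptRankOne}}
\newcommand{\rimp}{\texttt{rimp}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[The gap closed by $2\times2$-convexifications]{How much of the gap do
$2\times2$-convexifications close?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the fraction of the root gap that pairwise SDP relaxations are
guaranteed to close in convex quadratic optimization with indicators. For
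M-matrices, the optimal pairs relaxation of Han, G\'omez and Atamt\"urk closes
at least $72.15\ldots\%$ of the gap, whatever the dimension and the condition
number, and this constant is best possible. For all scaled diagonally dominant
matrices it closes at least $45.92\ldots\%$. The latter constant is exactly the
worst case of the optimal rank-one relaxation when the continuous variables are
free in sign. Both sharp results extend to matrices within any given spectral
factor of these classes. They follow from a necessary and sufficient condition
on how far the relaxed indicators must be raised to reach the convex hull.
\end{abstract}

\maketitle

\section{Introduction}

Given $a,b\in\R^n$ and a positive semidefinite (PSD) matrix $Q$, consider
\[
\text{(QI)}\qquad \nu^*=\min\{a'x+b'y+y'Qy:(x,y)\in\set I_n\},
\]
where $\set I_n=\{(x,y)\in\{0,1\}^n\times\R^n_+: y_i(1-x_i)=0,\ i\in[n]\}$.
We write (QF) for the same problem without the constraint $y\ge0$. It includes
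$\ell_0$-penalized regression.

The natural relaxation of either problem drops integrality and
complementarity. Let $\nu_0$ be its value. A stronger relaxation, with value
$\nu$, is commonly judged by its \emph{root gap improvement}
\[
\rimp=\frac{\nu-\nu_0}{\nu^*-\nu_0}.
\]

Han, G\'omez and Atamt\"urk \cite{HGA} complete the convex hull descriptions of
bivariate convex quadratics with indicators begun in \cite{AG18,AGH}, and
combine them in an SDP relaxation, \pairs. It dominates the optimal perspective
relaxation \cite{DCL}, Shor's SDP, the rank-one relaxation \rone\ \cite{AG19},
and all $2\times2$-decompositions \cite{FGH}. On diagonally dominant portfolio
instances, their bivariate convexifications reach an average \rimp\ of about
$90\%$. We ask whether any improvement is \emph{guaranteed}. If $Q$ is a sum of
$2\times2$ PSD blocks, must \pairs\ close a fixed fraction of the gap, and if so,
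which fraction?

To our knowledge, no such guarantee is known. Subsequent work on
convexification has concentrated on exact descriptions. De Rosa and Khajavirad
\cite{DK} describe the lifted bivariate hull. Wei et al.\ \cite{WAGK} reduce the
hull for (QF) to a polytope, and Choi et al.\ \cite{Choi} construct formulations
from decision diagrams. Problems with M-matrices can be solved by submodular
minimization \cite{AG18,HGP}. For this class, Liu et al.\ \cite{LAGK} give a
relaxation with exponentially many inequalities that is exact for (QF) when $b$
has one sign. These results do not bound the gap of a pairwise relaxation.

The quantitative bounds available in sparse regression depend on the data, for
instance on their rank \cite{AdE,YL} or on the design matrix \cite{CL}. The
guarantees of thresholding algorithms depend on the restricted condition number
\cite{AS}, and there is evidence that this is unavoidable in general
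\cite{LMW}. The bounds below involve none of these quantities.

\subsection*{Contributions} The paper has three main results.

\subsubsection*{1. We determine the worst case of \pairs\ for M-matrices}
It is $1-\delta=0.7215\ldots$, where $\delta e^{1+\delta}=1$. For all scaled
diagonally dominant matrices, \pairs\ has $\rimp\ge0.4592\ldots$. Rounding the
relaxed solution at the best threshold certifies these bounds. In contrast, the
weaker relaxations in Table~\ref{tab} may close none of the gap with $n\le3$.

\subsubsection*{2. We determine the worst case of \rone\ for free variables}
For (QF) with a scaled diagonally dominant matrix it is exactly
$0.4592\ldots$. In this result and the previous one, we find the exact constant
as a function of $\kappa$ when $Q$ is only within a spectral factor $\kappa$ of
the class.

\subsubsection*{3. We characterize how far the relaxations are from the convex hull}
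Keep $y$ and the relaxed value of the quadratic fixed, and replace each $x_i$ by
$m(x_i)$ for a nondecreasing function $m$. In the two sharp cases above, the
resulting point always lies in the convex hull if and only if $m$ satisfies one
integral inequality. For \pairs\ and M-matrices, the smallest uniform increase
that always suffices is $\delta=0.2784\ldots$.

\begin{table}[h]
\caption{Worst-case \rimp\ over all $n$, $a$, $b$ and all $Q$ in the class.}
\label{tab}
\small
\begin{tabular}{llcc}
\toprule
Problem & Relaxation & M-matrices & Scaled diag.\ dominant\\
\midrule
(QI) & perspective, Shor, \rone & $0$ & $0$\\
(QI) & termwise $2\times2$ hulls & $0$ & $0$\\
(QI) & \pairs & $0.7215\ldots$ & $\ge0.4592\ldots$\\
(QF) & \rone & $0.4592\ldots$ & $0.4592\ldots$\\
\bottomrule
\end{tabular}
\end{table}

The proofs borrow several classical ideas. We round a relaxation through
distance functions, as in \cite{LLR}, using the Lipschitz extension of McShane
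\cite{McS}. All indicators are rounded with one random threshold, as in
\cite{BTV}. The bias is removed by a randomized telescoping sum of the kind used
in simulation \cite{RG}. The worst-case instances are variants of Takagi's
function \cite{Tak}.

\subsection*{Outline} In \S\ref{sec:prelim} we state the relaxations and define
the constants. In \S\ref{sec:round} we prove the guarantees, and in
\S\ref{sec:sharp} we construct the matching instances. In \S\ref{sec:compare} we
examine the weaker relaxations. Two open questions are stated in
\S\ref{sec:concl}.

\subsection*{Notation} We assume that $n\ge2$ and $\nu_0>-\infty$, and we use
\rimp\ only when $\nu^*>\nu_0$. Values of relaxations are infima. We set
$t^2/0=\infty$ for $t\ne0$ and $0/0=0$. The vector of ones is $\one$, the
indicator of an event $A$ is $\chi[A]$, and $U$ is a uniform random variable on
$(0,1)$. For a scalar function $m$, the vector $m(x)$ has entries $m(x_i)$.
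Finally, $\set Z_Q$ is the set of $(x,y,t)$ such that $t\ge y'Qy$ and $(x,y)$ is
feasible for the problem under discussion, (QI) or (QF).

\section{Pairwise relaxations and their constants}\label{sec:prelim}

Both relaxations minimize $a'x+b'y+\ip QY$ subject to $Y\succeq yy'$ and
$0\le x\le\one$, together with $y\ge0$ in the case of (QI).

Relaxation \pairs\ \cite{HGA} applies to (QI). It requires
$(x_i,x_j,y_i,y_j,Y_{ii},Y_{ij},Y_{jj})\in\set W$ for all $i<j$. Written for the
pair $(1,2)$, this means that some $3\times3$ matrix $W\succeq0$ satisfies
\begin{subequations}\label{eq:W}
\begin{align}
&W_{12}=Y_{12},\qquad W_{33}\ge x_1+x_2-1,\\
&0\le W_{3r}\le y_r,\qquad
\begin{pmatrix}x_r-W_{33}&y_r-W_{3r}\\ y_r-W_{3r}&Y_{rr}-W_{rr}\end{pmatrix}
\succeq0,\qquad r=1,2.\label{eq:Wb}
\end{align}
\end{subequations}
Relaxation \rone\ \cite{AG19} applies to both problems. It requires
\begin{equation}\label{eq:R1}
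y_i^2\le x_iY_{ii}\quad\forall i,\qquad
\begin{pmatrix}x_i+x_j&y_i&y_j\\ y_i&Y_{ii}&Y_{ij}\\ y_j&Y_{ij}&Y_{jj}\end{pmatrix}
\succeq0\quad\forall i<j.
\end{equation}

Let $\set S_2$ be the class of PSD matrices $S$ such that $DSD$ is diagonally
dominant for some positive diagonal $D$. These \emph{scaled diagonally dominant}
matrices are the sums of $2\times2$ PSD blocks \cite{Boman}. Let $\set S_1$ be
the class of \emph{M-matrices}, by which we mean PSD matrices with nonpositive
off-diagonal entries. By the Perron--Frobenius theorem, each irreducible block
of an M-matrix has a positive eigenvector, and scaling by these vectors shows
that $\set S_1\subseteq\set S_2$. For $p\in\{1,2\}$ and $\kappa\ge1$, put
\[
\set Q_p(\kappa)=\{Q: S\preceq Q\preceq\kappa S\text{ for some }S\in\set S_p\}.
\]
Every positive definite $Q$ belongs to these classes for some $\kappa$ no larger
than its condition number. The case $\kappa=1$ already includes singular
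matrices, such as graph Laplacians.

Call $m:[0,1]\to(0,1]$ a \emph{$p$-inflation} if it is nondecreasing and equals
$1$ on $[1/p,1]$. Define
\[
\theta_p(\tau)=\frac{p\tau}{1-p\tau}\quad(0\le\tau<1/p),\qquad
J_p(m)=\int_0^{1/p}\Big(\frac1{m(\tau)}-1\Big)\,d\theta_p(\tau).
\]
The main example is the shift $m_\rho(\tau)=\min\{1,\tau+1-\rho\}$, where
$0<\rho<1/p$. Substituting $u=1-p\tau$ and using partial fractions gives
\[
J_p(m_\rho)=\int_0^\rho\frac{p\,(\rho-\tau)\,d\tau}{(1-\rho+\tau)(1-p\tau)^2}
=-\frac{p\ln\big((1-\rho)(1-p\rho)\big)}{(1+p-p\rho)^2}-\frac{p\rho}{1+p-p\rho}.
\]
This increases continuously from $0$ to $\infty$ on $(0,1/p)$. We define
$\rho_p(\kappa)$ as the unique solution of
\begin{equation}\label{eq:rho}
\kappa\,J_p(m_\rho)=1.
\end{equation}
For $\kappa=1$, equation \eqref{eq:rho} reads $\ln(1-\rho)=\rho-2$ if $p=1$, and
$\ln((1-\rho)(1-2\rho))=3\rho-9/2$ if $p=2$. Hence
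\[
\rho_1(1)=0.7215\ldots,\qquad\rho_2(1)=0.4592\ldots.
\]
As $\kappa\to\infty$, we have $\rho_p(\kappa)\sim\sqrt{2/(p\kappa)}$.

We treat three settings together. In each of them, $Q\in\set Q_p(\kappa)$.
\begin{itemize}
\item[(A)] Problem (QI), relaxation \pairs, and $p=1$.
\item[(B)] Problem (QI), relaxation \pairs, and $p=2$.
\item[(C)] Problem (QF), relaxation \rone, and $p=2$.
\end{itemize}

\section{Rounding the pairwise relaxations}\label{sec:round}

In this section, $(x,y,Y)$ is any feasible point of the relaxation. Choose
vectors $v_1,\dots,v_n\in\R^n$ with Gram matrix $Y-yy'$, and let
$V=\ip Q{Y-yy'}$.

\subsection{Distance inequalities} We first express the pair constraints as
lower bounds on the distances between the points $\pm v_i$.

\begin{lemma}\label{lem:dist}
Let $(x,y,Y)$ be feasible for \pairs. For all $i,j\in[n]$ with $x_i<1$,
\begin{subequations}
\begin{align}
y_i&\le\sqrt{\theta_1(x_i)}\,\|v_i\|,\label{eq:d0}\\
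y_i-y_j&\le\sqrt{\theta_1(x_i)}\,\|v_i-v_j\|,\label{eq:d1}\\
y_i-\theta_1(x_i)y_j&\le\sqrt{\theta_1(x_i)}\,\|v_i+v_j\|.\label{eq:d2}
\end{align}
Moreover, if $0<x_i,x_j<1/2$, then
\begin{equation}\label{eq:d3}
\frac{y_i}{\sqrt{\theta_2(x_i)}}+\frac{y_j}{\sqrt{\theta_2(x_j)}}\le\|v_i+v_j\|.
\end{equation}
\end{subequations}
\end{lemma}

\begin{proof}
Adding a principal submatrix of $W$ to the matrix in \eqref{eq:Wb} gives
$y_i^2\le x_iY_{ii}=x_i(y_i^2+\|v_i\|^2)$. This is \eqref{eq:d0}. It implies the
other inequalities when $i=j$. It also shows that $y_i=0$ when $x_i=0$, in which
case \eqref{eq:d1} and \eqref{eq:d2} are trivial.

Since \eqref{eq:W} is symmetric in its two indices, we may now assume
$(i,j)=(1,2)$ and $x_1>0$. Write $\lambda=W_{33}$ and $w_r=W_{3r}$. For
$\sigma=\pm1$, let $s=y_1+\sigma y_2$. By $W\succeq0$ and \eqref{eq:W},
\begin{align}
s^2+\|v_1+\sigma v_2\|^2
&=(W_{11}+2\sigma W_{12}+W_{22})+\sum_{r=1,2}(Y_{rr}-W_{rr})\notag\\
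&\ge\frac{(w_1+\sigma w_2)^2}{\lambda}+\frac{(y_1-w_1)^2}{x_1-\lambda}
+\frac{(y_2-w_2)^2}{x_2-\lambda}.\label{eq:three}
\end{align}
Let $e=y_2-w_2\in[0,y_2]$. Merge the first two terms of \eqref{eq:three} by the
Cauchy--Schwarz inequality, and use $x_2-\lambda\le1-x_1$ in the third. Then
\eqref{eq:three} is at least
\[
\frac{(s-\sigma e)^2}{x_1}+\frac{e^2}{1-x_1}
=s^2+\frac1{\theta_1(x_1)}\Big(s-\frac{\sigma e}{1-x_1}\Big)^2.
\]
Therefore $s-\sigma e/(1-x_1)\le\sqrt{\theta_1(x_1)}\,\|v_1+\sigma v_2\|$. With
$\sigma=-1$ and $e\ge0$ we get \eqref{eq:d1}. With $\sigma=1$ and $e\le y_2$ we
get \eqref{eq:d2}.

For \eqref{eq:d3}, take $\sigma=1$ and use $(w_1+w_2)^2\ge w_1^2+w_2^2$. By the
Cauchy--Schwarz inequality, \eqref{eq:three} is then at least
$y_1^2/x_1+y_2^2/x_2$. Since $s^2\le2y_1^2+2y_2^2$,
\[
\|v_1+v_2\|^2\ge\sum_{r=1,2}y_r^2\Big(\frac1{x_r}-2\Big)
=2\sum_{r=1,2}\frac{y_r^2}{\theta_2(x_r)}
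\ge\Big(\sum_{r=1,2}\frac{y_r}{\sqrt{\theta_2(x_r)}}\Big)^2.\qedhere
\]
\end{proof}

The next lemma passes from pairs to all $n$ variables. It shows that the
entries of $y$ with $x_j\le\tau$ can be cancelled simultaneously, at a cost that
does not depend on their number.

\begin{lemma}\label{lem:ext}
In each of the settings \textup{(A)--(C)} there are vectors $g(\tau)\in\R^n$,
$0\le\tau<1/p$, with the following properties.
\begin{enumerate}
\item[(a)] $g_j(\tau)=y_j$ whenever $x_j\le\tau$.
\item[(b)] $g(\tau)'Qg(\tau)\le\kappa\,\theta_p(\tau)V$.
\item[(c)] In settings \textup{(A)} and \textup{(B)}, each function $g_j$ is
either nondecreasing with $0\le g_j(\tau)\le y_j$, or nonincreasing with
$-\theta_p(\tau)y_j\le g_j(\tau)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\in\set S_p$ satisfy $S\preceq Q\preceq\kappa S$. The relaxations and the
statement are invariant under the scaling
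$(y,Y,Q)\mapsto(D^{-1}y,D^{-1}YD^{-1},DQD)$ by a positive diagonal matrix. We may
thus assume that $S$ is diagonally dominant, so that
\begin{equation}\label{eq:dd}
z'Sz=\sum_{i<j}|S_{ij}|\big(z_i+\operatorname{sign}(S_{ij})z_j\big)^2
+\sum_i d_iz_i^2,\qquad d\ge0.
\end{equation}

We will set $g_j(\tau)=\psi_\tau(v_j)$ for a function $\psi_\tau:\R^n\to\R$ that
is $\sqrt{\theta_p(\tau)}$-Lipschitz, vanishes at $0$, and is odd if $p=2$. Any
such function gives $g_i^2\le\theta_p(\tau)\|v_i\|^2$ and
$(g_i-g_j)^2\le\theta_p(\tau)\|v_i-v_j\|^2$. If $p=2$, it also gives
$(g_i+g_j)^2\le\theta_p(\tau)\|v_i+v_j\|^2$. If $p=1$, no sums $z_i+z_j$ occur in
\eqref{eq:dd}. In both cases
\[
g'Qg\le\kappa\,g'Sg\le\kappa\,\theta_p(\tau)\ip S{Y-yy'}\le\kappa\,\theta_p(\tau)V,
\]
which is (b). It remains to construct $\psi_\tau$ so that (a) and (c) hold.

\smallskip\noindent\emph{Setting \textup{(C)}.} If $x_i,x_j\le\tau$, then
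\eqref{eq:R1} gives
\[
(y_i\pm y_j)^2\le2\tau\big((y_i\pm y_j)^2+\|v_i\pm v_j\|^2\big),
\]
also for $i=j$. Hence the map $\pm v_i\mapsto\pm y_i$, for $x_i\le\tau$, is well
defined and $\sqrt{\theta_2(\tau)}$-Lipschitz. A real Lipschitz function on a
subset of $\R^n$ extends to $\R^n$ with the same constant \cite{McS}. Let
$\psi_\tau$ be the odd part of such an extension.

\smallskip\noindent\emph{Settings \textup{(A)} and \textup{(B)}.} Define
\[
\varphi_\tau(v)=\max\Big\{0,\ \max_{i:\,x_i\le\tau}
\Big(y_i-\sqrt{\theta_p(x_i)}\,\|v-v_i\|\Big)\Big\}.
\]
This function is $\sqrt{\theta_p(\tau)}$-Lipschitz in $v$ and nondecreasing in
$\tau$. Since $\theta_p\ge\theta_1$, inequalities \eqref{eq:d0}--\eqref{eq:d2}
give
\begin{equation}\label{eq:phi}
\varphi_\tau(0)=0,\qquad\varphi_\tau(v_j)\le y_j,\qquad
\varphi_\tau(-v_j)\le\theta_p(\tau)y_j.
\end{equation}
If $x_j\le\tau$, the term $i=j$ shows that $\varphi_\tau(v_j)=y_j$. In setting
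(A), we can therefore take $\psi_\tau=\varphi_\tau$.

In setting (B), take $\psi_\tau(v)=\varphi_\tau(v)-\varphi_\tau(-v)$. We claim
that
\begin{equation}\label{eq:disj}
\varphi_\tau(v)\,\varphi_{\tilde\tau}(-v)=0
\quad\text{for all $v$ and all }\tau,\tilde\tau<1/2.
\end{equation}
Otherwise there are $i,j$ with $y_i,y_j>0$, and hence $0<x_i,x_j<1/2$, such that
$\|v-v_i\|<y_i/\sqrt{\theta_2(x_i)}$ and $\|v+v_j\|<y_j/\sqrt{\theta_2(x_j)}$.
By the triangle inequality, this contradicts \eqref{eq:d3}.

By \eqref{eq:disj}, the positive and negative parts of $\psi_\tau$ are
$\varphi_\tau(v)$ and $\varphi_\tau(-v)$. It follows that $\psi_\tau$ has the same
Lipschitz bound as $\varphi_\tau$: if it takes opposite signs at two points, split
the segment between them at a zero of $\psi_\tau$.

For (a), let $x_j\le\tau$. Then $\varphi_\tau(-v_j)=0$, by \eqref{eq:disj} if
$y_j>0$ and by \eqref{eq:phi} if $y_j=0$. For (c), the first alternative holds if
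$\varphi_\tau(-v_j)=0$ for all $\tau$. Otherwise \eqref{eq:disj} gives
$\varphi_\tau(v_j)=0$ for all $\tau$, and the second alternative follows from
\eqref{eq:phi}.
\end{proof}

\subsection{Reaching the convex hull} We now combine the vectors $g(\tau)$
into a random feasible solution with mean $y$.

\begin{theorem}\label{thm:hull}
In any of the settings \textup{(A)--(C)}, let $m$ be a $p$-inflation with
$\kappa J_p(m)\le1$, and let $\hat x_i=\chi[U\le m(x_i)]$. There is a random
vector $\hat y$, taking finitely many values, such that $(\hat x,\hat y)$ is
always feasible for the mixed-integer problem, $\E\hat y=y$, and
$\E[\hat y'Q\hat y]\le\ip QY$. In particular,
\[
\big(m(x),\,y,\,\ip QY\big)\in\conv(\set Z_Q).
\]
\end{theorem}

\begin{proof}
Let $\tau_1<\dots<\tau_L$ be the distinct values $x_i$ with $m(x_i)<1$. They are
smaller than $1/p$. Put $m_k=m(\tau_k)$ and $g^k=g(\tau_k)$ for $k\in[L]$, and set
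$\tau_0=0$, $g^0=0$ and $m_{L+1}=1$. Let $\omega_k=1/m_k-1/m_{k+1}\ge0$. Summation
by parts and the monotonicity of $m$ give
\begin{equation}\label{eq:abel}
\sum_{k=1}^L\omega_k\theta_p(\tau_k)
=\sum_{k=1}^L\Big(\frac1{m_k}-1\Big)\big(\theta_p(\tau_k)-\theta_p(\tau_{k-1})\big)
\le J_p(m)\le\frac1\kappa.
\end{equation}
Let $\xi_k=\chi[U\le m_k]/m_k$, so that $\E\xi_k=1$ and $\xi_{L+1}=1$. Define
\begin{equation}\label{eq:yhat}
\hat y=y-g^L+\sum_{k=1}^L(g^k-g^{k-1})\,\xi_k=y+\sum_{k=1}^Lg^k(\xi_k-\xi_{k+1}).
\end{equation}

\emph{Moments.} Since $\E[\xi_k\xi_l]=1/m_{\max\{k,l\}}$, the differences
$\xi_k-\xi_{k+1}$ are uncorrelated, with mean $0$ and variance $\omega_k$. Thus
$\E\hat y=y$. By Lemma~\ref{lem:ext}(b) and \eqref{eq:abel},
\[
\E[\hat y'Q\hat y]=y'Qy+\sum_k\omega_k\,(g^k)'Qg^k\le y'Qy+V=\ip QY.
\]

\emph{Complementarity.} Suppose $\hat x_j=0$. Then $x_j=\tau_l$ and $U>m_l$ for
some $l\in[L]$. We have $\xi_k=0$ for $k\le l$, and $g^k_j=y_j$ for $k\ge l$ by
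Lemma~\ref{lem:ext}(a). The first expression in \eqref{eq:yhat} gives
$\hat y_j=0$.

\emph{Nonnegativity in \textup{(A)} and \textup{(B)}.} Under the first
alternative of Lemma~\ref{lem:ext}(c), the numbers $y_j-g^L_j$ and
$g^k_j-g^{k-1}_j$ are nonnegative, so $\hat y_j\ge0$. Under the second,
$g^k_j-g_j^{k-1}\le0$ for all $k$. Using $\xi_k\le1/m_k$ and \eqref{eq:abel},
\[
\hat y_j\ge y_j+\sum_k(g^k_j-g^{k-1}_j)\Big(\frac1{m_k}-1\Big)
=y_j+\sum_k\omega_kg^k_j\ge y_j\Big(1-\frac1\kappa\Big)\ge0.\qedhere
\]
\end{proof}

\subsection{Root gap improvement} Consider the following \emph{threshold
rounding}. For each $\tau\in\{0,x_1,\dots,x_n\}$, set indicator $i$ to one if
$x_i>\tau$ or $a_i<0$, and to zero otherwise. Then solve the remaining convex
problem in the continuous variables. Let $\hat\nu\ge\nu^*$ be the best value found.

\begin{theorem}\label{thm:rimp}
In any of the settings \textup{(A)--(C)},
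\[
\rho_p(\kappa)\,(\hat\nu-\nu_0)\le a'x+b'y+\ip QY-\nu_0.
\]
Consequently, $\rimp\ge\rho_p(\kappa)$ for all $n$, $a$ and $b$.
\end{theorem}

\begin{proof}
Let $\rho=\rho_p(\kappa)$ and $a_i^+=\max\{a_i,0\}$. Let $H(z)\ge0$ be
$b'z+z'Qz$ minus its minimum over $\R^n_+$, or over $\R^n$ in setting (C). Apply
Theorem~\ref{thm:hull} with $m=m_\rho$.

On the event $U>1-\rho$, we have $\hat x_i=1$ exactly when $x_i\ge U-(1-\rho)$.
So the support of $\hat x$ is $\{i:x_i>\tau\}$ for one of the thresholds tried.
On this event, therefore, $\hat\nu-\nu_0\le(a^+)'\hat x+H(\hat y)$. The event has
probability $\rho$, and its intersection with $\{\hat x_i=1\}$ has probability at
most $x_i$. Integrating over it and using $H\ge0$ outside it, we obtain
\[
\rho(\hat\nu-\nu_0)\le(a^+)'x+\E H(\hat y)\le(a^+)'x+H(y)+V.
\]
Since $a'x\ge(a^+)'x+\sum_i\min\{a_i,0\}$, the right-hand side is at most
$a'x+b'y+\ip QY-\nu_0$.
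\end{proof}

For example, consider $\|Ay-c\|^2+a'x$ with $a\ge0$ and $A'A\in\set S_2$, as is
the case when each row of $A$ has at most two nonzeros. Here $\nu_0\ge0$, so
threshold rounding is a $2.18$-approximation, with or without sign constraints.

Lemma~\ref{lem:ext} also yields a bicriteria guarantee under a cardinality
constraint, for the heuristic of \cite{HGA} that keeps the largest entries of $x$.

\begin{proposition}
In any of the settings \textup{(A)--(C)}, let $a=0$, $\one'x\le k$ and
$pk-1<\ell\le n$. Keep the indices of the $\ell$ largest entries of $x$ and
optimize the continuous variables on this support. The resulting value
$\nu_\ell$ satisfies
\[
\nu_\ell-\nu_0\le\Big(1+\frac{\kappa pk}{\ell+1-pk}\Big)\big(b'y+\ip QY-\nu_0\big).
\]
\end{proposition}

\begin{proof}
Every discarded index has $x_i\le\tau:=k/(\ell+1)$. Let $\theta=\theta_p(\tau)$ and
$z=y-g(\tau)$. By Lemma~\ref{lem:ext}, $z$ vanishes on the discarded indices, and
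$0\le z\le(1+\theta)y$ in settings (A) and (B). If $y^0$ minimizes $H$, the
optimality conditions give $H(u)=\|u-y^0\|_Q^2+\mu'u$ for all $u$, where
$\|u\|_Q^2=u'Qu$. Here $\mu\ge0$, and $\mu=0$ in setting (C). Thus
$\mu'z\le(1+\theta)\mu'y$, and
\[
\|z-y^0\|_Q^2\le\big(\|y-y^0\|_Q+\sqrt{\kappa\theta V}\big)^2
\le(1+\kappa\theta)\big(\|y-y^0\|_Q^2+V\big).
\]
Adding these bounds gives $H(z)\le(1+\kappa\theta)(H(y)+V)$, as claimed.
\end{proof}

\section{Worst-case instances}\label{sec:sharp}

In this section we show that Theorems~\ref{thm:hull} and~\ref{thm:rimp} cannot be
improved in settings (A) and (C).

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge1$, and consider setting \textup{(A)} or \textup{(C)}.
\begin{enumerate}
\item[(i)] If $m$ is a $p$-inflation with $\kappa J_p(m)>1$, then there are a
matrix $Q$ and a feasible point of the relaxation with
$(m(x),y,\ip QY)\notin\cl\conv(\set Z_Q)$.
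\item[(ii)] If $\rho>\rho_p(\kappa)$, then there is an instance with $a\ge0$ and
$\rimp<\rho$.
\end{enumerate}
In both settings one can take $Q\in\set Q_1(\kappa)$. For $\kappa=1$, one can take
$Q$ to be the Laplacian of a weighted path.
\end{theorem}

We describe a construction common to both settings in \S\ref{sec:common}, and
complete it in \S\ref{sec:A} and \S\ref{sec:C}.

\subsection{Nested tents}\label{sec:common}
For (ii), we may assume $\rho<1/p$, and we take $m=m_\rho$. In both parts, then,
$J_p(m)>1/\kappa$. Approximating this integral by a lower Riemann--Stieltjes sum,
we find $0=\tau_0<\tau_1<\dots<\tau_L<1/p$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:gamma}
\gamma:=\sum_{k=1}^L\Big(\frac1{m_k}-1\Big)(c_k^2-c_{k-1}^2)
-\frac{1+\varepsilon}\kappa>0,
\end{equation}
where $m_k=m(\tau_k)<1$ and $c_k=\sqrt{\theta_p(\tau_k)}$.

We build nested partitions $\set P_0,\dots,\set P_L$ of $[0,1]$ into intervals,
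called \emph{cells}, and continuous functions $0=f_0\le f_1\le\dots\le f_L$. The
function $f_k$ is affine with slope $\pm c_k$ on each cell of $\set P_k$. Start
with the single cell $[0,1]$. At stage $k$, proceed as follows.
\begin{itemize}
\item Divide each cell of $\set P_{k-1}$ into $q^2$ equal \emph{periods}.
\item On each period, replace $f_{k-1}$ by the \emph{tent} that has the same end
values, first rises with slope $c_k$, and then falls with slope $-c_k$. This is
possible because $c_k>c_{k-1}$, and it defines $f_k$.
\item Divide each of the two \emph{sides} of the period, where the tent rises and
where it falls, into $q$ equal cells. These form $\set P_k$.
\end{itemize}
We use $q=1$ in setting (A) and a large integer $q$ in setting (C).

The variables are indexed by the endpoints of the cells of $\set P_L$, called
\emph{nodes}. Let $s_i\in[0,1]$ be the position of node $i$. Its \emph{level} is
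the first $k$ for which it is an endpoint of a cell of $\set P_k$. For a vector
$z$, let $z^{(k)}$ be the piecewise linear function that interpolates $z$ at the
nodes of level at most $k$. With a dot denoting the derivative, put
\[
\Delta_0z=\dot z^{(0)},\qquad\Delta_kz=\dot z^{(k)}-\dot z^{(k-1)}\quad(k\in[L]).
\]
On each cell of $\set P_{k-1}$, the function $\Delta_kz$ has mean zero, while
$\Delta_0z,\dots,\Delta_{k-1}z$ are constant. These functions are therefore
orthogonal in $L^2[0,1]$. Define $S$ and $Q$ by
\[
z'Sz=\|\dot z^{(L)}\|^2=\sum_{k=0}^L\|\Delta_kz\|^2,\qquad
z'Qz=\frac1\kappa\|\Delta_0z\|^2+\sum_{k=1}^L\|\Delta_kz\|^2.
\]
The form $z'Sz$ is the sum of $(z_i-z_j)^2/|s_i-s_j|$ over consecutive nodes, so
$S$ is a path Laplacian. Since $S/\kappa\preceq Q\preceq S$, we have
$Q\in\set Q_1(\kappa)$.

The relaxed point has
\begin{equation}\label{eq:point}
y_i=f_L(s_i),\qquad Y=yy'+(1+\varepsilon)ss'+M\one\one',
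\end{equation}
with $M$ large. Note that $Q\one=0$ and $s'Qs=1/\kappa$. Moreover $y^{(k)}=f_k$, so
$\Delta_0y=0$ and $\|\Delta_ky\|^2=c_k^2-c_{k-1}^2$. Let $\beta_k=\Delta_ky/m_k$ and
$B=\sum_{k=1}^L\|\beta_k\|^2$. Define $b$ by
\[
h(z):=\frac1\kappa\|\Delta_0z\|^2+\sum_{k=1}^L\|\Delta_kz-\beta_k\|^2=z'Qz+b'z+B.
\]
Neither $B$ nor $\gamma$ depends on $q$. By \eqref{eq:gamma},
\begin{equation}\label{eq:val}
\ip QY+b'y+B=\sum_{k=1}^L(1-m_k)^2\|\beta_k\|^2+\frac{1+\varepsilon}\kappa
=\sum_{k=1}^L(1-m_k)\|\beta_k\|^2-\gamma.
\end{equation}

\begin{lemma}\label{lem:inst}
In settings \textup{(A)} and \textup{(C)}, one can choose $q$, $M$, $x$ and $a\ge0$
with the following properties.
\begin{enumerate}
\item[(a)] The point $(x,y,Y)$ is feasible for the relaxation.
\item[(b)] If $a_i>0$, then node $i$ has some level $k\ge1$, and $x_i=\tau_k$. The
sum of $a_i$ over the nodes of level $k$ is at most $\|\beta_k\|^2$.
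\item[(c)] Every mixed-integer feasible point $(\hat x,z)$ satisfies
$a'\hat x+h(z)\ge B-\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:inst}(c), every $(\hat x,z,t)\in\cl\conv(\set Z_Q)$ satisfies
$a'\hat x+b'z+t+B\ge B-\gamma/2$. By \eqref{eq:val} and Lemma~\ref{lem:inst}(b), the
left-hand side is at most $B-\gamma$ at $(m(x),y,\ip QY)$. This proves (i).

For (ii), add the constant $B$ to the objective, which does not change \rimp.
Then $\nu_0\ge0$ and $\nu^*\ge B-\gamma/2$. For $m=m_\rho$ we have
$1-m_k+\tau_k=\rho$. Thus \eqref{eq:val} and Lemma~\ref{lem:inst}(b) give
\[
\nu\le\rho B-\gamma<\rho\nu^*\le\rho\nu^*+(1-\rho)\nu_0.
\]
As $\nu\ge\nu_0$, it follows that $\nu^*>\nu_0$ and $\rimp<\rho$.
\end{proof}

Both proofs of Lemma~\ref{lem:inst} use the following observation. If a symmetric
$2\times2$ matrix $C$ satisfies $(1,-1)C(1,-1)'\le(s_i-s_j)^2$ for distinct nodes
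$i,j$, then
\begin{equation}\label{eq:dom}
\text{the $\{i,j\}$ block of $Y-yy'$ is $\succeq C$ for all large $M$.}
\end{equation}
Indeed, in the basis $(1,-1),(1,1)$, the difference has a positive first diagonal
entry, and only its second diagonal entry changes with $M$, growing without bound.

\subsection{Nonnegative variables}\label{sec:A}

\begin{proof}[Proof of Lemma~\ref{lem:inst} in setting \textup{(A)}]
Take $q=1$. Each cell $I$ of $\set P_{k-1}$ then contains exactly one node $i$ of
level $k$, the apex of its tent. Put $x_i=\tau_k$ and $a_i=\int_I\beta_k^2$. At the
two nodes of level $0$, where $y_i=0$, put $x_i=a_i=0$. Then (b) holds, and
$\sum_ia_i=B$.

For (c), let $i$ and $I$ be as above, and suppose $\hat x_i=0$. On $I$, the
function $z^{(k)}-z^{(k-1)}$ is a multiple of $f_k-f_{k-1}$. The multiple is
nonpositive, because $z_i=0$ and $z\ge0$. Hence
$\int_I(\Delta_kz-\beta_k)^2\ge a_i$. Summing over the nodes gives
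$a'\hat x+h(z)\ge B$.

For (a), note that $\set W$ is convex and contains $(\hat x,z,zz')$ for every
$(\hat x,z)\in\set I_2$: take $W=(z_1,z_2,1)'(z_1,z_2,1)$ if $\hat x=\one$, and
$W=0$ otherwise. It is also closed under adding a PSD matrix to $Y$, since the same
matrix can be added to the leading block of $W$. By \eqref{eq:dom}, it suffices to
find, for each pair $i\ne j$, a random point of $\set I_2$ with mean
$(x_i,x_j,y_i,y_j)$ and $\operatorname{Var}(\hat y_i-\hat y_j)\le(s_i-s_j)^2$.

Assume $y_i\ge y_j$, and let $\lambda=\min\{x_i,x_j\}$. Take
$\hat x_r=\chi[U\le x_r]$ for $r=i,j$, and
\[
\hat y_j=\frac{y_j}\lambda\,\chi[U\le\lambda],\qquad
\hat y_i=\hat y_j+\frac{y_i-y_j}{x_i}\,\chi[U\le x_i].
\]
A denominator vanishes only if its numerator does, and the point lies in $\set I_2$
and has the required mean. If $y_i=0$, the variance is zero. Otherwise node $i$ has
level $k\ge1$, and the variance is $(y_i-y_j)^2/c_k^2$. Since $y_i=f_k(s_i)$ and
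$y_j\ge f_k(s_j)$, we have $0\le y_i-y_j\le c_k|s_i-s_j|$, as required.
\end{proof}

\subsection{Free variables}\label{sec:C}
Without sign constraints, a single zero of $z$ forces nothing. We therefore place
many nodes on each side of a tent.

\begin{proof}[Proof of Lemma~\ref{lem:inst} in setting \textup{(C)}]
The constants in $O(\cdot)$ do not depend on $q$ or on the feasible point. Note that
$|\beta_k|\le2c_L/m_1$, that $\beta_k$ is constant on each side of stage $k$, and
that it has mean zero on each period of stage $k$.

Let $R_k$ be the union of the first $q$ and the last $q$ periods of all cells of
$\set P_{k-1}$. It has measure $2/q$. Call a node of level $k\ge1$ \emph{active} if
it is interior to a side of stage $k$ and lies outside $R_1\cup\dots\cup R_k$. For
such a node, put $x_i=\tau_k$, and let $a_i$ be the integral of $\beta_k^2$ over the
cell of $\set P_k$ immediately to its left. For all other nodes, put $x_i=1$ and
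$a_i=0$. Then (b) holds. A cell of $\set P_k$ that is not counted is either the last
cell of its side or contained in $R_1\cup\dots\cup R_k$. Hence
\begin{equation}\label{eq:suma}
\textstyle\sum_ia_i\ge B-O(1/q).
\end{equation}

\emph{Proof of \textup{(a)}.} Since $x>0$, the constraints $y_i^2\le x_iY_{ii}$ hold
for large $M$. If $x_i+x_j\ge1$, the matrix inequality in \eqref{eq:R1} follows from
$Y\succeq yy'$. It remains to consider two active nodes $i,j$, of levels $k\le l$.

For $k<r\le l$, let $I$ be the cell of $\set P_{r-1}$ containing $s_j$. As
$s_j\notin R_r$ and $s_i$ is not interior to $I$, we have $|s_i-s_j|\ge|I|/q$. The
function $f_r-f_{r-1}$ is $2c_L$-Lipschitz and vanishes at the ends of each period.
Therefore
\[
0\le f_r(s_j)-f_{r-1}(s_j)\le c_L|I|/q^2\le c_L|s_i-s_j|/q.
\]
Sum over $r$, and recall that $f_k$ is $c_k$-Lipschitz with
$c_k^2=\theta_1(2\tau_k)$. For all large $q$, we obtain
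\[
|y_i-y_j|\le\Big(c_k+\frac{(l-k)c_L}q\Big)|s_i-s_j|
\le\sqrt{\theta_1(\tau_k+\tau_l)}\,|s_i-s_j|.
\]
By taking a Schur complement, the matrix inequality in \eqref{eq:R1} says that the
$\{i,j\}$ block of $Y-yy'$ dominates $(y_i,y_j)'(y_i,y_j)/\theta_1(x_i+x_j)$. It
thus follows from \eqref{eq:dom}.

\emph{Proof of \textup{(c)}.} Fix $k$ and a cell $I$ of $\set P_{k-1}$. Let $Z$ be the
set of active nodes of level $k$ in $I$ with $z_i=0$. We claim that
\begin{equation}\label{eq:cell}
\int_I(\Delta_kz-\beta_k)^2\ge\sum_{i\in Z}a_i-O(|I|/q).
\end{equation}
This is clear if $|Z|\le1$. Otherwise, let $K$ be the interval spanned by $Z$. The
function $\dot z^{(k-1)}$ is constant on $K$, and $\int_K\dot z^{(k)}=0$. Minimizing
over the value of the constant gives
\[
\int_I(\Delta_kz-\beta_k)^2\ge\int_K(\dot z^{(k)}-\beta_k)^2
-\frac1{|K|}\Big(\int_K\beta_k\Big)^2.
\]
The last term is $O(|I|/q^2)$, because
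$|\int_K\beta_k|\le\|\beta_k\|_\infty\min\{|K|,2|I|/q^2\}$.

Now consider a side that contains $r\ge1$ nodes of $Z$. They span at least $r-1$
cells. On this span, $\beta_k$ is constant and $\dot z^{(k)}$ has integral zero, so
the integral of $(\dot z^{(k)}-\beta_k)^2$ is at least that of $\beta_k^2$. This
accounts for all but one of the $r$ equal coefficients $a_i$. The loss is one cell
per side, and these cells have total length at most $|I|/q$. This proves
\eqref{eq:cell}.

Summing \eqref{eq:cell} over $I$ and $k$ and using \eqref{eq:suma}, we get
$a'\hat x+h(z)\ge B-O(1/q)$. It remains to choose $q$ large, and then $M$ large.
\end{proof}

\section{Comparison with other convex relaxations}\label{sec:compare}

The first two examples give the zero entries of Table~\ref{tab}. The third shows
that some assumption on $Q$ is necessary. All three are instances of (QI) with
$\nu_0=0$.

\begin{example}
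The objective $x_1+(y_1-y_2-1)^2$ has $\nu^*=1$. The point $x=(1/(1+M),1)$,
$y=(1,0)$, $Y=yy'+M\one\one'$ is feasible for \rone\ and has value $1/(1+M)$. So
$\rimp=0$ for \rone. The same holds for the weaker optimal perspective relaxation,
and for Shor's SDP, which is equivalent to the latter \cite[Theorem~1]{HGA}.\qed
\end{example}

\begin{example}\label{ex:path}
The objective $x_1+(y_1-y_2+1)^2+(y_2-y_3-2)^2$ has $\nu^*=1/2$. Replace each of the
two squares by the convex hull of its mixed-integer epigraph, and consider
$x=(\varepsilon,1,1)$, $y=(1,2,0)$. The second square vanishes at this point. The
first vanishes at $(y_1,y_2)=(0,1)$ and at $(1/\varepsilon,1+1/\varepsilon)$, and these
average to $(1,2)$ with weights $1-\varepsilon$ and $\varepsilon$. The relaxed value is
$\varepsilon$, so $\rimp=0$.\qed
\end{example}

Example~\ref{ex:path} shows that it is not enough to convexify the terms of $Q$, even
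when $Q$ decomposes exactly into $2\times2$ blocks. Lemma~\ref{lem:ext} also uses the
pairs with $Q_{ij}=0$, and it links all pairs through $Y\succeq yy'$.

\begin{example}
The objective $x_1+x_2+x_3+(y_1+y_2+y_3-1)^2$ has $\nu^*=1$. Take
$x=\varepsilon\one$, $y=\one/3$ and $Y=yy'+M(I-\one\one'/3)$. Every $2\times2$
principal block of $I-\one\one'/3$ is positive definite. For large $M$, the blocks of
$Y$ therefore dominate those of $yy'/\varepsilon$, the second moment matrix of
$\chi[U\le\varepsilon]\,y/\varepsilon$. As in \S\ref{sec:A}, the point is feasible for
\pairs. Its value is $3\varepsilon$, so $\rimp=0$.\qed
\end{example}

\section{Conclusions}\label{sec:concl}

Pairwise SDP relaxations close a fixed fraction of the root gap for every
$2\times2$-decomposable quadratic. We have determined this fraction exactly for
\pairs\ with M-matrices and for \rone\ with free variables, together with its
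dependence on the spectral distance from these classes.

Two questions remain. First, we have not determined the worst case of \pairs\ when
positive cross terms are allowed. Our results place it between $\rho_2(\kappa)$ and
$\rho_1(\kappa)$. Second, the valid inequality in \S\ref{sec:A} is a sum of
inequalities in at most three continuous variables each, so
$3\times3$-convexifications solve those instances exactly. We do not know whether the
guarantee of $k\times k$-convexifications for M-matrices tends to one as $k$ grows,
uniformly in $n$.

\end{document}
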